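# Two dimension thresholds for the maximal deviation of projection estimates of Lévy densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study projection estimates of a Lévy density from $n$ high-frequency observations, built from $J+1$ arbitrary orthonormal functions repeated on $m$ cells. The density is positive and Lipschitz near the estimation window and bounded outside neighbourhoods of the origin. The time horizon grows as a power of $n$, and $m$ as a smaller power, while $J$ and the sup-norms of the functions are $n^{o(1)}$. For each rate of growth of $J$ we find all limit laws of the centred maximal deviation. The Gumbel law holds for every choice of bases if and only if $J=o(\ln m)$. For $\ln m\ll J\ll\ln^2m$ the limit laws are exactly the laws $e^{-H}$ with $H$ completely monotone, and for $J\gg\ln^2m$ exactly those with $H$ log-convex. Both critical cases are also solved. For fixed $J$, the best rate of Gumbel approximation under affine normalization is $c_*/\ln m$, with the same constant $c_*$ for all bases.

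## 1. Introduction

Let $X$ be a real Lévy process with Lévy density $s$, observed at times $0,\Delta,\dots,n\Delta$, where $\Delta\to0$ and $T=n\Delta\to\infty$. To estimate $s$ on a window $D$, one can cut $D$ into $m$ cells and project onto $J+1$ orthonormal functions in each cell. Confidence bands around the resulting estimate $\hat s_n$ rest on the distributions of

$$
\mathscr Z_n=\sup_{x\in D}\frac{|\hat s_n(x)-\mathbb E\hat s_n(x)|}{\sqrt{s(x)}},\qquad
\mathscr D_n=\sup_{x\in D}\frac{|\hat s_n(x)-s(x)|}{\sqrt{s(x)}} .
$$

Figueroa-López [7] obtained Gumbel limits, in the tradition of Bickel and Rosenblatt [1], for piecewise constant and piecewise linear estimates. Konakov and Panov [12] treated trigonometric, Legendre and Haar bases with fixed $J$. Each family needed its own argument, and they asked for a treatment of arbitrary bases under mild conditions [12, Section 7].

For probability densities, Konakov, Panov and Piterbarg [13] later covered smooth bases whose variance function has finitely many maxima. They also keep $J$ fixed, and leave growing $J$ aside in their Remark 6. Gumbel limits for certain wavelet estimates are due to Giné and Nickl [8]. Chernozhukov, Chetverikov and Kato [4] construct bands for general estimates without identifying a limit law.

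We determine how far the Gumbel theorem extends to arbitrary bases, and what replaces it when it fails. The answer changes twice, at $J\asymp\ln m$ and at $J\asymp\ln^2m$. In each of the five resulting regimes we prove a necessary condition on the limit law, and we construct polynomial bases attaining every law that satisfies it. For instance, a Fréchet limit is possible exactly when $J/\ln m\to\infty$.

We also show that no basis of fixed dimension improves the logarithmic rate of convergence, even in its constant. Logarithmic lower bounds of this kind go back to Hall [9] for independent normal variables, and to Konakov and Piterbarg [14] and Hall [10] for kernel estimates.

The underlying question concerns the maximum of $m$ independent copies of a norm of a Gaussian vector, in a dimension that varies with $m$. For one fixed norm, the Gumbel limit can be deduced from the polar decomposition and known results on random contractions, see [11]. Euclidean norms of growing dimension correspond to the gamma arrays studied in [3]. Ehrhard's inequality [6] is a standard tool for Gaussian suprema, see for example [15, 17]. Our main contribution is the exact dependence of the class of limit laws on the dimension.

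Section 2 fixes the assumptions and Section 3 states the results. Section 4 treats the Gumbel case, Section 5 the necessary conditions, and Section 6 the constructions. A discussion follows in Section 7. The reduction to Gaussian vectors is proved in the Appendix.

## 2. Set-up

**Basis functions.** Put $d=J+1$. A *basis* is a bounded Borel map $\psi=(\psi_0,\dots,\psi_J):[0,1)\to\mathbb R^d$ whose coordinates are orthonormal in $L^2[0,1)$. Both $J$ and $\psi$ may depend on $n$. With $|\cdot|$ the Euclidean norm and $Z$ a standard Gaussian vector in $\mathbb R^d$, define

$$
\sigma=\sup_t|\psi(t)|,\qquad \|z\|=\sup_t|\langle z,\psi(t)\rangle|,\qquad \zeta=\|Z\|.
$$

Orthonormality gives $|z|\le\|z\|\le\sigma|z|$ and $d\le\sigma^2$. We call a basis *regular* if it consists of algebraic polynomials, $\psi_0\equiv1$, and $\sigma^2\le2d$.

**Projection estimates.** Let $D=[a,b)$ with $0\notin[a,b]$. Put $\delta=(b-a)/m$ and $x_p=a+(p-1)\delta$ for $p=1,\dots,m$. Let $\psi^{(p)}(x)=\psi((x-x_p)/\delta)$ on the cell $[x_p,x_p+\delta)$, and $\psi^{(p)}=0$ elsewhere. The estimate of [7, 12] is

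$$
\hat s_n(x)=\frac1{T\delta}\sum_{p=1}^m\sum_{k=1}^n\big\langle\psi^{(p)}(X_{k\Delta}-X_{(k-1)\Delta}),\,\psi^{(p)}(x)\big\rangle .
$$

**Assumptions.** The following conditions are in force throughout.

- **(A1)** The density $s$ is positive and Lipschitz on a neighbourhood of $[a,b]$, and bounded outside each neighbourhood of $0$.
- **(A2)** $T=n^\varkappa$ and $m=n^{\alpha+o(1)}$, where $0<\alpha<\varkappa<1$.
- **(A3)** $\sigma=n^{o(1)}$.

We write $L=\ln m$, so that $\ln d=o(L)$. Further, $\xi$ is a standard normal variable, $\Phi$ is its distribution function, $\bar\Phi=1-\Phi$, and $G_0(y)=\exp(-e^{-y})$. The positive constants $c,C$ do not depend on $n$. All statements also hold along subsequences.

## 3. Main results

We first reduce the problem to Gaussian vectors. The following is a version of [12, Proposition 3.1] that needs no bound on the variation of the basis functions.

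**Proposition 3.1.** *Under (A1)–(A3) there is $c>0$ such that, for large $n$,*

$$
\sup_u\Big|\mathbb P\{\sqrt{T\delta}\,\mathscr Z_n\le u\}-\mathbb P\{\zeta\le u\}^m\Big|\le n^{-c}.
$$

*The same holds for $\mathscr D_n$ if the constant $1$ is a linear combination of the $\psi_j$ and $\alpha>\max(\varkappa/3,\,2\varkappa-1)$.*

*Proof.* See Appendix A. ∎

The next theorem describes the range in which the choice of basis does not affect the limit.

**Theorem 3.2.** *Assume (A1)–(A3), and define $u_n$ by $\mathbb P\{\zeta>u_n\}=1/m$.*

*(i) Suppose that $J=o(\ln m)$, or that the total variations of all the $\psi_j$ are at most $V=m^{o(1)}$. Then for every $y$,*

$$
\mathbb P\Big\{\frac{\sqrt{2\ln m}}{\sigma}\big(\sqrt{T\delta}\,\mathscr Z_n-u_n\big)\le y\Big\}\to G_0(y).
$$

*(ii) If $J=o(\sqrt{\ln m}/\ln\ln m)$, then*

$$
\boxed{\ \inf_{A>0,\ B\in\mathbb R}\ \sup_y\big|\mathbb P\{A(\mathscr Z_n-B)\le y\}-G_0(y)\big|=\frac{c_*+o(1)}{\ln m}\ }
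$$

*where $c_*=\frac14\min_{\beta_0,\beta_1}\max_y|y^2+\beta_1y+\beta_0|\,G_0'(y)>0$.*

*Proof.* See Section 4. ∎

Now fix a sequence $J=J_n=n^{o(1)}$. A non-degenerate distribution function $G$ is called a *limit law* if $a_n(\mathscr Z_n-b_n)$ converges in distribution to $G$ for some constants $a_n>0$, $b_n$ and some bases of $J_n+1$ functions satisfying (A3). For any distribution function $G$ put

$$
y_0=\inf\{y:G(y)>0\}\ge-\infty,\qquad H(y)=-\ln G(y)\quad(y>y_0).
$$

For $\gamma>0$ let $t(\gamma)$ be the positive root of

$$
R_\gamma(t):=t-\frac\gamma2\ln\Big(1+\frac{2t}\gamma\Big)=1 .
$$

The function $R_\gamma(t)$ increases in $t$, and decreases from $t$ to $0$ as $\gamma$ runs through $(0,\infty)$. Hence $t(\cdot)$ is an increasing bijection of $(0,\infty)$ onto $(1,\infty)$.

**Theorem 3.3.** *Assume (A1), (A2) and $J=n^{o(1)}$. A non-degenerate $G$ is a limit law if and only if, after an increasing affine change of $y$, it has the following form.*

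*(i) If $J/\ln m\to0$: $G=G_0$.*

*(ii) If $J/\ln m\to\gamma\in(0,\infty)$: $y_0=-\infty$ and, for some finite measure $\mu$,*

$$
\boxed{\ H(y)=\int_{[1,\,t(\gamma)]}e^{-ty}\,\mu(dt).\ }
$$

*(iii) If $J/\ln m\to\infty$ and $J/\ln^2m\to0$: $H$ is completely monotone, that is, for some measure $\mu$,*

$$
\boxed{\ H(y)=\int_{(0,\infty)}e^{-ty}\,\mu(dt),\qquad y>y_0.\ }
$$

*(iv) If $J/\ln^2m\to\gamma\in(0,\infty)$: either $H$ is as in (iii), or*

$$
\boxed{\ H(y)=\mathbb E\,S\big(y+\sqrt{2/\gamma}\;\xi\big),\qquad y>y_0,\ }
$$

*where $S:\mathbb R\to(0,\infty)$ is log-convex and $e^xS(x)$ is non-increasing.*

*(v) If $J/\ln^2m\to\infty$: $H$ is positive and log-convex on $(y_0,\infty)$.*

*Every limit law is attained by regular bases.*

*Proof.* Necessity is proved in Section 5, and attainment in Section 6. ∎

Every sequence $J_n$ has a subsequence of one of these five kinds. By Proposition 3.1, Theorems 3.2 and 3.3 also hold for $\mathscr D_n$, provided that $\alpha>\max(\varkappa/3,2\varkappa-1)$ and only bases whose span contains the constants are admitted.

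**Corollary 3.4.** *In the setting of Theorem 3.3:*

*(a) The statistic $\mathscr Z_n$ has a Gumbel limit for every sequence of bases satisfying (A3) if and only if $J=o(\ln m)$.*

*(b) A Fréchet law $\exp(-y^{-\beta})$, $y>0$, is a limit law if and only if $J/\ln m\to\infty$.*

*(c) The five classes in Theorem 3.3 are strictly increasing.*

*Proof.* Part (a) follows from Theorem 3.2(i), Theorem 3.3 along subsequences, and the convergence of types theorem. For (b), the function $y^{-\beta}$ is completely monotone and has $y_0=0$. This excludes regimes (i) and (ii), and Section 6.2 attains it whenever $J/\ln m\to\infty$.

For (c), the inclusions are clear, and it remains to separate the last three classes. Let $S(x)=\max(e^{-x},e^{-2x})$. Then $H=S$ belongs to (v), whereas all functions in (iv) are analytic on $(y_0,\infty)$. Next, $H(y)=\mathbb ES(y+\sqrt{2/\gamma}\,\xi)$ belongs to (iv). If it also had the form (iii), the analytic function $\int e^{-tx-t^2/\gamma}\mu(dt)$ would have the same Gaussian convolution as $S$. By uniqueness of Laplace transforms it would equal $S$, which is impossible. ∎

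Both conditions in Theorem 3.2(i) are sharp, simultaneously and even for uniformly bounded functions.

**Proposition 3.5.** *Assume (A1) and (A2), and let $\gamma>0$. There are bases of at most $2\gamma\ln m$ step functions, bounded uniformly in $n$ and with variations $O(m^\gamma)$, for which the normalized $\mathscr Z_n$ converges to $\exp(-e^{-y}-e^{-ty})$ with some $t>1$.*

*Proof.* See Section 6.4. ∎

This limit is the two-component extreme value law used in hydrology [16].

## 4. The Gumbel case

### 4.1. Properties of Gaussian norms

**1.** Ehrhard's inequality [6] says that $\Phi^{-1}(\mathbb P\{Z\in K\})$ is concave in the convex set $K$, with respect to Minkowski combinations. Thus

$$
g(u)=\Phi^{-1}(\mathbb P\{\zeta\le u\}),\qquad u>0,
$$

is concave. This remains true if $Z$ is shifted or rescaled.

**2.** We have $\mathbb P\{\zeta>u\}\ge\bar\Phi(u/\sigma)$, and the norm is $\sigma$-Lipschitz. Together with the Gaussian isoperimetric inequality (see [2]), this gives

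$$
g(u)\le u/\sigma,\qquad g(u')-g(u)\ge(u'-u)/\sigma\quad(u'>u>0).\tag{1}
$$

**3.** Let $q=\bar\Phi^{-1}(1/m)$. Then $q^2=2L+O(\ln L)$ and, locally uniformly in $x$,

$$
m\bar\Phi(q+x/q)\to e^{-x}.\tag{2}
$$

**4.** Comparing the densities of $Z/(1+r)$ and $Z$, we get for $r>-1$

$$
\mathbb P\{\zeta>u(1+r)\}=(1+r)^d\,\mathbb E\big[e^{-|Z|^2(r+r^2/2)};\ \zeta>u\big].\tag{3}
$$

### 4.2. Proof of Theorem 3.2(i)

We claim that $\mathbb E\zeta=o(\sigma q)$. If $d=o(L)$, this follows from $\mathbb E\zeta\le\sigma\sqrt d$. Under the second hypothesis, a maximal $1$-separated subset of the range of $\psi$ has at most $dV+1$ points. Hence

$$
\mathbb E\zeta\le\sigma\sqrt{2\ln(2dV+2)}+\mathbb E|Z|,
$$

and the claim follows because $\mathbb E|Z|\le\sigma$.

The median $u^*$ of $\zeta$ is therefore $o(\sigma q)$, while $u_n\ge\sigma q$ by (1). Since $g(u^*)=0$, concavity and (1) show that the one-sided derivatives of $g$ satisfy

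$$
\frac1\sigma\le g'(u)\le\frac{g(u)}{u-u^*}\le\frac{1+o(1)}\sigma,\qquad u\ge u_n/2 .
$$

Thus $g(u_n+\sigma y/\sqrt{2L})=q+(y+o(1))/q$. Now apply (2) and Proposition 3.1. ∎

### 4.3. Proof of Theorem 3.2(ii)

Let $Q$ have the law of $|Z|^2$ given $\zeta>u_n$, and put $w=d\ln L=o(\sqrt L)$. Then $Q\ge u_n^2/\sigma^2\ge q^2\ge 2L-Cw$. The exponential Markov inequality with parameter $(1-1/L)/2$ gives

$$
\mathbb P\{Q>2L+x\}\le m\,\mathbb P\{|Z|^2>2L+x\}\le e^{1+w/2-x/4},\qquad x\ge0 .
$$

So $\mathbb Ee^{c|Q-2L|/w}\le C$. It follows that $\mathbb EQ=2L+O(w)$, and that $\ln\mathbb Ee^{-\lambda Q}=-\lambda\mathbb EQ+O(w^2\lambda^2)$ for $|\lambda|\le c/w$.

Put $A=\mathbb EQ-d\sim2L$ and take $r=y/A$ in (3). Uniformly in $|y|\le2\ln L$,

$$
\ln\big(m\,\mathbb P\{\zeta>u_n(1+r)\}\big)=-Ar-\tfrac12r^2\,\mathbb EQ+O(w^2r^2)=-y-(1+o(1))\frac{y^2}{4L}.
$$

Since $|(1-h/m)^m-e^{-h}|\le C/m$ for $0\le h\le m$, we obtain

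$$
\mathbb P\{\zeta\le u_n(1+y/A)\}^m=G_0(y)+\frac{y^2}{4L}G_0'(y)+o(1/L).\tag{4}
$$

At $y=\pm2\ln L$ both sides are within $o(1/L)$ of $1$ or $0$. By monotonicity, (4) holds uniformly on $\mathbb R$.

Changing the normalization amounts to comparing (4) with $G_0((1-\beta_1)y-\beta_0)$. If the error is $O(1/L)$, its values at $y=0$ and $y=1$ force $\beta_0,\beta_1=O(1/L)$. In that case the error equals

$$
\big(y^2/(4L)+\beta_1y+\beta_0\big)G_0'(y)+o(1/L)
$$

uniformly in $y$. It remains to minimize over $\beta_0,\beta_1$ and to use Proposition 3.1. The constant $c_*$ is positive because $G_0'$, $yG_0'$ and $y^2G_0'$ are linearly independent. ∎

## 5. Necessary conditions on the limit laws

Case (i) follows from Theorem 3.2. In the other cases let $G$ be a limit law, shifted so that $y_0<0$. By Proposition 3.1 there are constants $a_n>0$ and $u_n$ such that

$$
h_n(y):=m\,\mathbb P\{\zeta>u_n+y/a_n\}\to H(y)
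$$

at continuity points $y>y_0$, while $h_n(y)\to\infty$ for $y<y_0$. We pass to subsequences freely.

### 5.1. Log-convexity

The functions $f_n(y)=q\,(g(u_n+y/a_n)-q)$ are concave, and $h_n=m\bar\Phi(q+f_n/q)$. By (2), $f_n\to-\ln H\in(-\infty,\infty]$ on a dense subset of $(y_0,\infty)$.

As $G$ is non-degenerate, the limit is finite on some interval. By concavity it is finite on all of $(y_0,\infty)$. Hence $H$ is positive and log-convex there, and $h_n\to H$ locally uniformly. This proves necessity in (v).

For large $n$ we have $u_n>0$. Put $A_n=a_nu_n$ and $\theta_n=2L/A_n$, so that

$$
h_n(y)=m\,\mathbb P\{\zeta>u_n(1+y/A_n)\}.
$$

By (1), for $y'>y>y_0$,

$$
f_n(y')-f_n(y)\ge\frac{q\,u_n}{\sigma A_n}(y'-y)\ge\frac{q\,g(u_n)}{A_n}(y'-y)=(1+o(1))\,\theta_n(y'-y).
$$

Thus $\theta_n$ is bounded, and in particular $A_n\to\infty$. After passing to a subsequence and rescaling $y$, we may assume that

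$$
\theta_n\to\theta\in\{0,1\},\qquad e^{\theta y}H(y)\ \text{ is non-increasing}.\tag{5}
$$

### 5.2. Complete monotonicity

In cases (ii)–(iv) the limit

$$
v=\lim\frac{2d}{A_n^2}=\frac{\theta^2}2\lim\frac d{L^2}
$$

is finite. Define

$$
W=\frac{|Z|^2-d}{A_n},\qquad \mu_n(\cdot)=m\,\mathbb P\{W\in\cdot\,,\ \zeta>u_n\}.
$$

We have $\ln(1+r)-r-r^2/2=-r^2+O(r^3)$. So identity (3) with $r=y/A_n$ gives, locally uniformly on $\mathbb R$,

$$
h_n(y)=e^{-vy^2/2+o(1)}\int e^{-w(y+y^2/(2A_n))}\,\mu_n(dw).\tag{6}
$$

The Laplace transforms of $\mu_n$ therefore converge on $(y_0,\infty)$, an open interval containing $0$. By the continuity theorem, $\mu_n$ converges weakly to a finite non-zero measure $\mu$, and

$$
H(y)=e^{-vy^2/2}\int e^{-wy}\mu(dw),\qquad y>y_0.\tag{7}
$$

Suppose that $v=0$. Then $H(\infty)=0$ and (5) show that $\mu$ is carried by $(0,\infty)\cap[\theta,\infty)$. This proves necessity in (iii), and in (iv) when $\theta=0$.

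In case (ii) we also have $v=0$. Fix $t>t(\gamma)$. The Chernoff bound for the chi-square law gives

$$
\mathbb P\{W>\theta_nt\}=\mathbb P\{|Z|^2-d>2Lt\}\le e^{-LR_{d/L}(t)}\le m^{-1-c}.
$$

Moreover, $\mathbb Ee^{\lambda W}\to1$ for each fixed $\lambda$. Hölder's inequality then yields

$$
\int_{w>\theta_nt}e^{\lambda w}\mu_n(dw)\to0\qquad\text{for all }\lambda\ge0.
$$

Hence $\mu$ is carried by $(0,\infty)\cap[\theta,\theta\,t(\gamma)]$, which forces $\theta=1$. By (6), the same estimate shows that $h_n(y)$ stays bounded for every $y<0$. So $y_0=-\infty$, and necessity in (ii) is proved.

### 5.3. The critical dimension $J\sim\gamma\ln^2m$

It remains to treat (iv) with $\theta=1$. Here $v=\gamma/2$, and $W$ converges in law to a normal variable $W_\infty$ with mean $0$, variance $v$ and density $\phi_v$. Put $\tau=1/v=2/\gamma$.

The function $S$ will be the limiting tail of the norm on the sphere of radius $\sqrt d$. Ehrhard's inequality does not apply to the uniform measure on the sphere. We apply it conditionally on a slightly perturbed copy of $Z$, which almost determines $W$ but leaves the exceedance a rare event.

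**1.** *The tail on the sphere.* Let

$$
S_n(x)=m\,\mathbb P\big\{\sqrt d\,\|Z\|/|Z|>u_n(1+x/A_n)\big\}.
$$

The direction of $Z$ is independent of $W$. Therefore

$$
m\,\mathbb P\{\zeta>u_n(1+y/A_n)\mid W=w\}=S_n(x_n(y,w)),
$$

where, locally uniformly,

$$
x_n(y,w)=A_n\big[(1+y/A_n)(1+A_nw/d)^{-1/2}-1\big]\to y-\tau w .
$$

Since $h_n(0)\ge S_n(x)\,\mathbb P\{x_n(0,W)\le x\}$, the sequence $S_n(x)$ is bounded for each $x$. By Helly's theorem we may assume that $S_n\to S$ at the continuity points of a finite, non-increasing, right-continuous function $S$.

For any continuous $\chi\ge0$ with compact support, bounded convergence gives

$$
m\,\mathbb E\big[\chi(W);\ \zeta>u_n(1+y/A_n)\big]\to H^\chi(y):=\int\chi(w)S(y-\tau w)\phi_v(w)\,dw.\tag{8}
$$

Taking $y=0$ shows that $\mu(dw)=S(-\tau w)\phi_v(w)\,dw$. Completing the square in (7), we get

$$
H(y)=\mathbb ES(y-\tau W_\infty)=\mathbb ES(y+\sqrt\tau\,\xi),\qquad y>y_0.\tag{9}
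$$

**2.** *An inequality for normal tails.* For every $\eta\in(0,1)$ there is $C_\eta$ such that, for all $z\le z'$,

$$
\bar\Phi\Big(\frac{z+z'}2\Big)\le\sqrt{\bar\Phi(z)\bar\Phi(z')}+\eta\,\bar\Phi(z)+C_\eta\bar\Phi(z)^2.\tag{10}
$$

Indeed, $e^{z^2/2}\bar\Phi(z)=\int_0^\infty e^{-zr}\,d\Phi(r)$ is log-convex. So the left side is at most $e^{(z'-z)^2/8}\sqrt{\bar\Phi(z)\bar\Phi(z')}$, which suffices when $z'-z\le\eta$.

Otherwise the left side is at most $\bar\Phi(z+\eta/2)$. This is at most $\eta\bar\Phi(z)$ for $z$ above some $z_\eta$. For $z\le z_\eta$ it is enough to take $C_\eta=1/\bar\Phi(z_\eta)$.

**3.** *Perturbation.* Let $\varepsilon=L^{-1/2}$ and $Z'=\sqrt{1-\varepsilon}\,Z+\sqrt\varepsilon\,Z''$, where $Z''$ is an independent copy of $Z$. For $y\ge0$ put

$$
W'=\frac{|Z'|^2-d}{A_n},\qquad \pi_y=\mathbb P\{\zeta>u_n(1+y/A_n)\mid Z'\}.
$$

Expanding $|Z'|^2$, we find

$$
\mathbb E[(W'-W)^2\mid Z]\le\varepsilon^2W^2+\frac{4\varepsilon|Z|^2+2\varepsilon^2d}{A_n^2}.
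$$

This tends to $0$ uniformly when $W$ stays bounded. The measures $\mu_n$ are tight and $\chi$ is uniformly continuous, so $\chi(W)$ may be replaced by $\chi(W')$ in (8):

$$
m\,\mathbb E[\chi(W')\pi_y]\to H^\chi(y),\qquad y\ge0.\tag{11}
$$

Nelson's hypercontractive inequality (see [2]) states that $\|\mathbb E[f(Z)\mid Z']\|_{L^2}\le\|f(Z)\|_{L^{2-\varepsilon}}$. Applied to an indicator, it gives

$$
m\,\mathbb E\pi_y^2\le m\,\big(h_n(y)/m\big)^{2/(2-\varepsilon)}=O(e^{-\sqrt L/2}).\tag{12}
$$

**4.** *Log-convexity of $S$.* Given $Z'$, the vector $Z$ is Gaussian. So $y\mapsto\bar\Phi^{-1}(\pi_y)$ is concave by Ehrhard's inequality. For $0\le x<y$, (10) gives

$$
\pi_{(x+y)/2}\le\sqrt{\pi_x\pi_y}+\eta\,\pi_x+C_\eta\pi_x^2 .
$$

Multiply by $m\chi(W')$, take expectations and use the Cauchy–Schwarz inequality. Letting $n\to\infty$ and then $\eta\to0$, we obtain from (11) and (12)

$$
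H^\chi\Big(\frac{x+y}2\Big)^2\le H^\chi(x)H^\chi(y).
$$

Now let $\chi\phi_v$ approach the unit mass at an arbitrary point. Then $S(\frac{x+y}2)^2\le S(x)S(y)$ for all real $x,y$ such that the three arguments are continuity points of $S$. By right-continuity the inequality holds for all $x,y$.

As $S$ is monotone and not identically zero, it is positive and log-convex. By (9), $S\le2H$ on $(y_0,\infty)$. So (5) shows that the log-convex function $e^xS(x)$ is bounded at $+\infty$, and hence non-increasing. This completes the proof of necessity. ∎

## 6. Construction of the bases

The set of limit laws attained by regular bases is invariant under increasing affine maps. By a diagonal argument in the Lévy metric, it is also closed under weak convergence to non-degenerate limits. It therefore suffices to attain a dense subset of each class.

### 6.1. From seminorms to polynomials

**Lemma 6.1.** *Let $J\ge1$, and let $N$ be a norm on $\mathbb R^J$ with $\sqrt J\,|z|_\infty\le N(z)\le\sqrt{2J}\,|z|$. Then $(z_0,z)\mapsto|z_0|+N(z)$ is a pointwise limit of norms generated by regular bases of $J+1$ functions.*

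*Proof.* The norm $N$ is the support function of a symmetric convex body $K$. This body contains the $2J$ points $\pm\sqrt J\,e_j$ and lies in the ball of radius $\sqrt{2J}$.

Take a continuous path $[0,1]\to K$ that visits an $\eta$-net of $K$ and rests at each of these $2J$ points for time $(1-\eta)/(2J)$. Approximate it uniformly within $\eta$ by a polynomial path $P$. Let $\bar P$ and $\Sigma$ be the mean and covariance of $P$ under Lebesgue measure.

As $\eta\to0$, we have $\bar P\to0$ and $\Sigma\to I$. So $\psi=(1,\Sigma^{-1/2}(P-\bar P))$ is an orthonormal system whose range tends to $\{1\}\times K$ in the Hausdorff metric. For small $\eta$ it is regular, because $1+2J<2d$. Finally, $\sup_{w\in K}|z_0+\langle z,w\rangle|=|z_0|+N(z)$. ∎

In particular, regular bases exist in every dimension, which settles attainment in case (i). In the rest of this section $Z$ is standard Gaussian in $\mathbb R^J$. We write $h_n\rightrightarrows H$ if $h_n\to H$ locally uniformly on $\mathbb R$ and $h_n(y)\le Ce^{C|y|}$ for all $y$.

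**Lemma 6.2.** *Let $J\ge cL$, and let $N_n$ be seminorms on $\mathbb R^J$ with $\ell_n=\max_{|z|=1}N_n(z)>0$. Suppose that*

$$
h_n(y):=m\,\mathbb P\{N_n(Z)>1+y/(2L)\}\rightrightarrows H(y),\qquad L\ell_n\sqrt{2/J}\to\rho .
$$

*Then there are regular bases and levels $u_n$ such that*

$$
m\,\mathbb P\{\zeta>u_n(1+y/(2L))\}\to\mathbb EH(y-\rho|\xi|).
$$

*If $J/L\to\infty$, the second hypothesis follows from the first, with $\rho=0$.*

*Proof.* Since $m\bar\Phi(1/\ell_n)\le h_n(0)=O(1)$, we have $1/\ell_n\ge(1-o(1))\sqrt{2L}$. This proves the last assertion.

Put $u_n=\sqrt{2J}/\ell_n$ and $N=\max(u_nN_n,\sqrt J\,|\cdot|_\infty)$. Take $\xi$ independent of $Z$. The variable $|\xi|+N(Z)$ has a continuous distribution function. By Lemma 6.1, we can choose a regular basis for which the distribution function of $\zeta$ is uniformly within $m^{-2}$ of it.

Dominated convergence gives

$$
m\,\mathbb P\{|\xi|+u_nN_n(Z)>u_n(1+y/(2L))\}=\mathbb E\,h_n(y-2L|\xi|/u_n)\to\mathbb EH(y-\rho|\xi|).
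$$

The other part of $N$ contributes at most

$$
4Jm\,\bar\Phi\Big(\frac{u_n(1+y/(2L))}{\sqrt{J+1}}\Big)\le4Jm\,\bar\Phi\big((2-o(1))\sqrt L\big)\to0 .\qquad∎
$$

**Lemma 6.3.** *Let $U_n$ have log-concave densities with support $[0,\infty)$. Suppose that $-L^{-1}\ln\mathbb P\{U_n>x\}\to R(x)$ near a point $x_*>0$, where $R$ is differentiable, $R(x_*)=1$ and $R'(x_*)>0$. Fix $c_0>0$ and define $r_n$ by $m\mathbb P\{U_n>r_n\}=c_0$. Then $r_n\to x_*$ and*

$$
m\,\mathbb P\{U_n>r_n(1+y/(2L))\}\rightrightarrows c_0e^{-ty},\qquad t=x_*R'(x_*)/2 .
$$

*Proof.* The functions $-L^{-1}\ln\mathbb P\{U_n>x\}$ are non-decreasing and convex on $\mathbb R$. Hence $r_n\to x_*$, and their derivatives along any sequence tending to $x_*$ converge to $R'(x_*)$. This gives the limit. The supporting line at $r_n$ gives the exponential bound. ∎

### 6.2. Sums of exponentials

Let $\chi_k^2=Z_1^2+\dots+Z_k^2$. If $k/L\to\gamma'>0$, Cramér's theorem shows that Lemma 6.3 applies to $\chi_k/\sqrt L$ with $R(x)=R_{\gamma'}((x^2-\gamma')/2)$. Since $R'(x)=x-\gamma'/x$, we get

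$$
x_*^2=\gamma'+2t(\gamma'),\qquad t=t(\gamma').\tag{13}
$$

Fix $c_1,\dots,c_l>0$ and $1<t_1<\dots<t_l$, with $t_l<t(\gamma)$ in case (ii). Write $t_i=t(\gamma_i)$ and $k_i=\lfloor\gamma_iL\rfloor$. Then $k_i\le J$ for large $n$, both in case (ii) and whenever $J/L\to\infty$. Define $r_i$ by $m\mathbb P\{\chi_{k_i}>r_i\}=c_i$, and set

$$
N_n(Z)=\max_i\chi_{k_i}/r_i .
$$

The events $E_i=\{\chi_{k_i}>r_i(1+y/(2L))\}$ satisfy $m\mathbb P(E_i)\rightrightarrows c_ie^{-t_iy}$.

We check that $\mathbb P(E_i\cap E_j)=o(1/m)$ for $i<j$. By the Chernoff bound, $\chi_{k_i}^2-k_i\le L(t_i+t_j)$ outside an event of probability $o(1/m)$. By (13), on $E_j$ we have $\chi_{k_j}^2-k_j\ge2L(t_j-o(1))$.

If both inequalities hold, the increment $\chi_{k_j}^2-\chi_{k_i}^2$ exceeds its mean by at least $cL$. This increment is independent of $E_i$ and has variance $O(L)$, so Chebyshev's inequality gives the claim. Consequently,

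$$
m\,\mathbb P\{N_n(Z)>1+y/(2L)\}\rightrightarrows\sum_ic_ie^{-t_iy}.
$$

Here $\ell_n=1/\min_ir_i$. By (13), the limit $\rho$ in Lemma 6.2 exists and does not depend on the $c_i$. That lemma produces the limit law with

$$
H(y)=\sum_ic_i\,\mathbb Ee^{t_i\rho|\xi|}\,e^{-t_iy}.
$$

The coefficients in this sum can be arbitrary positive numbers.

Such laws are dense in class (ii). If $J/L\to\infty$, rescaling $y$ allows arbitrary $t_i>0$. Any $H$ of class (iii) is then approximated on $(y_0,\infty)$ by restricting $\mu$ to compact sets and discretizing it. If $y_0$ is finite, we add the term $e^{-k(y-y_0)}$ and let $k\to\infty$. So all of class (iii) is attained whenever $J/L\to\infty$.

### 6.3. Maxima of exponentials

In cases (iv) and (v) let $\tau=\lim2L^2/J$, which equals $2/\gamma$ and $0$ respectively. Write $Z=(Z_1,\tilde Z)$ with $\tilde Z\in\mathbb R^{J-1}$. Define $r$ by $m\mathbb P\{|Z_1|>r\}=1$, and define independent variables $U$ and $Y$ by

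$$
|Z_1|=r\Big(1+\frac U{2L}\Big),\qquad|\tilde Z|=\sqrt{J-1}\,\Big(1+\frac Y{2L}\Big).
$$

Lemma 6.3, applied to $|Z_1|/\sqrt L$ with $R(x)=x^2/2$, gives $m\mathbb P\{U>x\}\rightrightarrows e^{-x}$. Also, $Y$ converges in law to $\sqrt\tau\,\xi$. By Gaussian concentration, $\mathbb Ee^{\lambda|Y|}$ is bounded for every $\lambda$.

Fix finitely many $t_i>1$ and $c_i\in\mathbb R$. Put $\beta_i=1-1/t_i+c_i/(2Lt_i)$, which is positive for large $n$. Consider the seminorm

$$
N_n(Z)=\max_i\Big\{\frac{|Z_1|}{t_ir}+\beta_i\frac{|\tilde Z|}{\sqrt{J-1}}\Big\}
=1+\frac1{2L}\max_i\Big\{\frac{U+c_i}{t_i}+\beta_iY\Big\}.
$$

It exceeds $1+y/(2L)$ exactly when $U>\min_i(t_iy-c_i-t_i\beta_iY)$. Conditioning on $Y$, we obtain

$$
m\,\mathbb P\{N_n(Z)>1+y/(2L)\}\rightrightarrows\mathbb E\max_ie^{c_i-t_iy+(t_i-1)\sqrt\tau\,\xi}.
$$

The identity $\mathbb E[e^{-\sqrt\tau\xi}f(\xi)]=e^{\tau/2}\,\mathbb Ef(\xi-\sqrt\tau)$ and the symmetry of $\xi$ turn this limit into

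$$
\mathbb ES(y+\sqrt\tau\,\xi),\qquad S(x)=\max_ie^{c_i'-t_ix},\quad c_i'=c_i+\tau/2-t_i\tau .
$$

By Lemma 6.2 with $\rho=0$, these functions $H$ are attained for arbitrary $c_i'$. By closure we may also allow $t_i=1$.

Any $S$ as in (iv) is an increasing limit of such finite maxima, obtained from supporting lines of $\ln S$. Monotone convergence then applies to the Gaussian averages. If $y_0$ is finite, include in the maximum the term $e^{-k(x-y_0)-\tau k^2/2}$. Its Gaussian average is $e^{-k(y-y_0)}$, which tends to $0$ for $y>y_0$ and to $\infty$ for $y<y_0$ as $k\to\infty$. Together with Section 6.2, this settles (iv).

In case (v) we have $\tau=0$, and rescaling allows arbitrary $t_i>0$. The supporting lines of $\ln H$ on $(y_0,\infty)$ have negative slopes, because $H(\infty)=0$. So the same approximation applies. Theorem 3.3 is proved. ∎

### 6.4. An example with uniformly bounded functions

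**Proof of Proposition 3.5.** Let $k=\lfloor\gamma L\rfloor$, and let $l$ be the largest power of two not exceeding $k$. On $[0,\omega)$ place the constant and the first $k-1$ Rademacher functions. On $[\omega,1)$ place the first $l$ Walsh functions. Rescale each to unit $L^2$-norm. Then, in law,

$$
\zeta=\max\Big(\frac U{\sqrt\omega},\ \frac{\sqrt l\;U'}{\sqrt{1-\omega}}\Big),\qquad U=\sum_{j=1}^k|Z_j|,\quad U'=\max_{j\le l}|Z_j'|,
$$

where all $Z_j,Z_j'$ are independent standard normal variables.

Let $r$ and $r'$ be the upper $1/m$-quantiles of $U$ and $U'$. Then $r'\sim\sqrt{2L}$, and $m\mathbb P\{U'>r'(1+y/(2L))\}\to e^{-y}$.

The variable $U$ has a log-concave density. The cumulant function of $|\xi|$ is $K(\lambda)=\lambda^2/2+\ln(2\Phi(\lambda))$. By Cramér's theorem, Lemma 6.3 applies to $U/k$ with $R=\gamma K^*$, where $K^*$ is the Legendre transform. Writing $x_*=K'(\lambda)$ with $\lambda>0$, we get

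$$
t=\frac{x_*R'(x_*)}{2R(x_*)}=\frac{\lambda K'(\lambda)}{2(\lambda K'(\lambda)-K(\lambda))}.
$$

The function $\ln(2\Phi)$ is concave, increasing and vanishes at $0$. Hence $\lambda K'(\lambda)<2K(\lambda)$, which means $t>1$.

Choose $\omega$ so that $r^2/\omega=l\,r'^2/(1-\omega)$. By independence, the limit law is $\exp(-e^{-ty}-e^{-y})$. Both $r^2$ and $l\,r'^2$ are of order $L^2$, so $\omega$ stays away from $0$ and $1$. The functions are therefore uniformly bounded, and their variations are $O(2^k)=O(m^\gamma)$. ∎

## 7. Discussion

Theorems 3.2 and 3.3 answer the question of [12] on arbitrary bases as far as limit laws are concerned. We do not give a closed-form tail for a general basis; the centring is a quantile of $\zeta$. We add three comments.

1. Both thresholds come from identity (3), in which $|Z|^2-d$ acts as the local rate of decay of the tail. On an exceedance of probability $1/m$, this rate is forced to be about $2\ln m$ only when $d=o(\ln m)$. The second threshold is the dimension at which the relative fluctuations of $|Z|$, of order $d^{-1/2}$, match those of the maximum, of order $1/\ln m$.

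2. The classical bases are well behaved. Trigonometric, Legendre and Haar systems have sup-norms and variations polynomial in $J$, so Theorem 3.2(i) covers them for all $J=m^{o(1)}$. Under (A3), a non-Gumbel limit requires variation at least a power of $m$. In particular, the polynomials in Section 6 have high degree.

3. We do not claim that the range of $J$ in Theorem 3.2(ii) is optimal. It would also be interesting to find the two critical classes for uniformly bounded basis functions.

## Appendix A. Proof of Proposition 3.1

Call a random quantity *negligible* if, for some $c>0$, it is at most $n^{-c}$ in absolute value with probability at least $1-n^{-c}$ for large $n$. Factors $n^{o(1)}$, such as $\sigma$ and $d$, preserve this property.

Put $\lambda=T\delta=n^{\varkappa-\alpha+o(1)}$. Denote the increments by $X^{(k)}$, and let

$$
S_p=\lambda^{-1/2}\sum_{k=1}^n\big(\psi^{(p)}(X^{(k)})-\mathbb E\psi^{(p)}(X^{(k)})\big).
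$$

Then

$$
\sqrt\lambda\,\mathscr Z_n=\max_p\sup_t\frac{|\langle\psi(t),S_p\rangle|}{\sqrt{s(x_p+\delta t)}}.\tag{14}
$$

**1.** *The law of an increment.* Choose $\eta>0$ such that $s$ is Lipschitz on the closed $\eta$-neighbourhood of $D$ and $\operatorname{dist}(0,D)>2\eta$. For $\varepsilon<\eta$, write $X$ as the sum of a compound Poisson process with Lévy density $s_\varepsilon=s\,\mathbf 1_{\{|x|>\varepsilon\}}$ and an independent Lévy process $Y$.

We have $\mathbb EY_\Delta^2=O(\Delta)$ and $\ln\mathbb Ee^{\pm hY_\Delta}\le C\Delta(h+h^2e^{h\varepsilon})$ for $h>0$. Taking $h=\ln(1/\Delta)/(2\varepsilon)$ gives $\mathbb P\{|Y_\Delta|>\eta\}=O(\Delta^{\eta/(2\varepsilon)})$. Fix $\varepsilon$ so small that this is $O(n^{-3})$.

Replace by $0$ each increment that contains no jump of the compound Poisson part. This changes $\hat s_n$ with probability $O(n^{-2})$, and changes $\mathbb E\hat s_n$ by $O(\sigma^2n^{-2}/\lambda)$. Both effects can be ignored. On $D$, the modified increment has density

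$$
\Delta\tilde s(x):=e^{-\Delta\int s_\varepsilon}\sum_{j\ge1}\frac{\Delta^j}{j!}\,\mathbb E\,s_\varepsilon^{*j}(x-Y_\Delta).
$$

The function $s_\varepsilon$ is bounded, integrable, and Lipschitz near $D$. Therefore

$$
\sup_D|\tilde s-s|=O(\sqrt\Delta).\tag{15}
$$

**2.** *Poissonization.* Replace the number of increments by an independent Poisson variable with mean $n$, keeping the centring. With probability $1-O(n^{-2})$, at most $\sqrt n\ln n$ increments are added or removed.

On that event, the number of them falling in a given cell is dominated by a binomial variable with mean $\nu\le C\sqrt{\lambda\Delta\delta}\,\ln n$. Such a variable exceeds $2\nu+3\ln n$ with probability at most $n^{-3}$. So the largest change in the vectors $S_p$ is negligible.

The $S_p$ are now independent centred compound Poisson vectors, with covariance matrices

$$
\Sigma_p=\int_0^1\psi(t)\psi(t)^{\top}\tilde s(x_p+\delta t)\,dt=s(x_p)I+O(\delta+\sqrt\Delta).
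$$

The last estimate holds in operator norm, by orthonormality and (15).

**3.** *Gaussian coupling.* We use Zaitsev's theorem [18], combined with Strassen's coupling theorem [5], in the following form. Let $S$ be a sum of independent centred vectors in $\mathbb R^d$, each of length at most $B$. For each $x>0$, it can be coupled with a centred Gaussian vector $\Gamma$ of the same covariance so that

$$
\mathbb P\{|S-\Gamma|>x\}\le Cd^{5/2}\exp\Big(-\frac x{Cd^{5/2}B}\Big),
$$

where $C$ is absolute.

The bound passes to weak limits. Approximating the Poisson law by binomial laws, we may therefore apply it to each $S_p$, with $B=2\sigma/\sqrt\lambda$ and $x=\lambda^{-1/4}$.

We obtain independent standard Gaussian vectors $Z^{(p)}$ such that $\max_p|S_p-\Sigma_p^{1/2}Z^{(p)}|$ is negligible. Put $K=\sqrt d+\ln n$, so that $\mathbb P\{|Z|>K\}\le n^{-2}$. By (14) and Step 2, the difference between $\sqrt\lambda\,\mathscr Z_n$ and $M=\max_p\|Z^{(p)}\|$ is negligible.

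Since $\|z\|\ge|z|$, we have $\mathbb P\{M<1\}\le0.7^m$. So the relative difference is negligible too.

**4.** *Anti-concentration.* Let $u>0$, $r=n^{-c}$, $\epsilon=2rK^2$ and $\pi=\mathbb P\{\zeta>u\}$. By (3),

$$
\mathbb P\{\zeta>u(1+r)\}\ge(1-\epsilon)\pi-n^{-2}.
$$

Using $mx(1-x)^{m-1}\le1$ on $[0,1]$, we conclude that

$$
\mathbb P\{u<M\le u(1+r)\}\le m\epsilon\pi\big(1-(1-\epsilon)\pi\big)^{m-1}+mn^{-2}\le\frac\epsilon{1-\epsilon}+mn^{-2}.
$$

The right side is bounded by a negative power of $n$, uniformly in $u$. Together with Step 3, this proves the assertion for $\mathscr Z_n$.

**5.** *The bias.* If the span of the basis contains the constants, the kernel $t'\mapsto\langle\psi(t),\psi(t')\rangle$ has integral $1$ and $L^2$-norm at most $\sigma$. By (15),

$$
\sqrt\lambda\,\sup_D|\mathbb E\hat s_n-s|\le C\sigma\sqrt\lambda\,(\delta+\sqrt\Delta)=n^{(\varkappa-3\alpha)/2+o(1)}+n^{(2\varkappa-1-\alpha)/2+o(1)}.
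$$

This is negligible when $\alpha>\max(\varkappa/3,2\varkappa-1)$. Step 4 then gives the assertion for $\mathscr D_n$. ∎
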